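# On the Size and Complexity of Convex Polyhedral Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polyhedral reduction describes the state space of a Petri net by a smaller net and an arithmetic predicate. Amat, Dal Zilio and Le Botlan asked which nets can be fully reduced with a convex predicate. We settle the complexity of this question for bounded nets, reading it as asking whether the reachable markings are exactly the integer points of a polytope. The problem is 3EXPSPACE-complete.

We construct nets with $O(k)$ places and transitions whose state space is finite and convex, yet contains a marking with $2^{2^{2^{2^k}}}$ tokens and needs quadruply exponentially many linear inequalities over the places. We also prove that finite convex state spaces are at most quadruply exponential, whereas arbitrary finite state spaces can be Ackermannian. For nets that may be unbounded, we show that convexity cannot be decided in elementary time.

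**Keywords:** Petri nets, Polyhedral reductions, Convex state spaces, Lower bounds

## 1. Introduction

A polyhedral reduction replaces a marked Petri net by a residual net and a Presburger predicate $E$, from which the original reachable markings can be recovered. The technique was designed to count markings without enumerating them [2]. Its best case is a *full* reduction, where the residual net has no place and $E$ defines the whole state space. Amat, Dal Zilio and Le Botlan [1] prove that the correctness of a given parametric equivalence is decidable. They check, for instance, that their SwimmingPool net is fully reduced by three linear equations. In their conclusion, they ask for a characterization of the nets that are fully reducible with a *convex* predicate.

The word is left informal in [1]. We take it to mean that the solutions of $E$ include every integer point of their convex hull. For a bounded net, this says that $E$ can be written as a system of linear inequalities over the places, as in the SwimmingPool example. Allowing existentially quantified integer variables in such a system would make the question void for bounded nets, since every finite set has a description of that kind.

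Without convexity, a net is fully reducible when its state space is Presburger-definable. Guttenberg, Czerwiński and Lasota [3] showed that deciding this is Ackermann-complete. Bounded nets always qualify, but their state spaces can have Ackermannian size [4], so enumeration gives only an Ackermannian test for convexity. We know of no better earlier bound, either on this test or on the size of a finite convex state space.

Write $\exp_0(k)=k$ and $\exp_{h+1}(k)=2^{\exp_h(k)}$. We obtain three results.

- **Size.** For nets with $d$ places, and with arc weights and initial entries at most 2, the largest token count in a finite convex state space lies between $\exp_4(\Omega(d))$ and $\exp_4(O(d\log d))$. The lower bound also applies to the number of inequalities needed in $E$.
- **Recognition.** Deciding whether a state space is finite and convex is 3EXPSPACE-complete. Hardness holds for nets known to be bounded.
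- **Unbounded nets.** Deciding whether a possibly infinite state space is convex is Tower-hard.

#### Description of the approach

The usual way to produce many tokens is to iterate a doubling loop under the control of a round counter. Convexity forbids this. Halfway between an early marking and a late one lies a marking with many tokens and many rounds left, from which the net exceeds its supposed maximum. Our upper bound turns this observation into a general argument. It uses thresholds in the style of Rackoff [5] and Leroux [6], together with the *iteration schemes* by which Leroux [7] separates polynomial from exponential growth (see also Zuleger [8]). We prove the quantitative statements that we need.

For the lower bound, we place the rounds of a clock along a parabola. A convex combination of different rounds falls strictly inside the parabola, where the clock stops after at most one more tick. This gives doubly exponentially many rounds, each of which squares a number. Two ingredients are borrowed. Large constants come from a variant of Lipton's recursion [9]. The squaring loop, and its later use for zero tests, adapt the *quadratic pairs* of Czerwiński and Orlikowski [10]. Our additions are the clock and the arrangement that makes the entire state space convex, including intermediate markings and failed computations.

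#### Outline and contributions

Section 2 fixes notation. Section 3 proves the upper bound (Theorem 3.4) for finite state spaces that are unions of $r$ convex sets, so that it also covers partial reductions. Section 4 constructs the large examples (Theorem 4.5). Section 5 treats the decision problem, first for bounded nets (Theorem 5.2) and then for arbitrary nets (Theorem 5.3).

## 2. Petri nets and convex reductions

### 2.1. Petri nets

A net $N$ has a finite set $P$ of places and finitely many transitions $t$, each with vectors $\mathrm{Pre}(t),\mathrm{Post}(t)\in\mathbb N^P$. The *effect* of $t$ is $\Delta(t)=\mathrm{Post}(t)-\mathrm{Pre}(t)$, and $\Delta$ extends additively to sequences. A marking $x\ge\mathrm{Pre}(t)$ can fire $t$ and become $x+\Delta(t)$. The *state space* $R(N,m_0)$ is the set of markings reachable from $m_0$, and the marked net is *bounded* when this set is finite. Input numbers are written in binary.

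If all arc weights are at most $W$, then a place holding $W\ell$ tokens cannot block a sequence of length $\ell$.

### 2.2. Convex reductions

A polyhedral equivalence $(N,m_0)\equiv_E(N',m_0')$ in the sense of [1] implies
$$R(N,m_0)=\bigcup_{m'\in R(N',m_0')}\{m\mid E \text{ relates } m \text{ to } m'\}.\tag{1}$$
When all transitions are silent and $N'$ is empty, the equivalence says exactly that $E$ defines $R(N,m_0)$. We therefore study the state space directly.

**Definition 2.1 (Convex Set).** A *mixture* of finitely many points is an integer point that is a convex combination of them with positive coefficients. A set of integer points is *convex* if it contains all mixtures of its elements.

A finite set is convex if and only if it is the set of integer points of a polytope. Intersections and inverse images under integer affine maps preserve convexity. All our constructions rely on the following fact.

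**Lemma 2.2.** Let $\eta=i^2+f$, where $i$ and $f$ are affine functions. Let $x$ be a mixture of points $x_j$ with $\eta(x_j)\le M$. Then $\eta(x)\le M$. If $\eta(x)=M$, then $\eta(x_j)=M$ and $i(x_j)=i(x)$ for all $j$.

*Proof.* For $x=\sum_j\lambda_jx_j$ we have $\eta(x)=\sum_j\lambda_j\eta(x_j)-\sum_j\lambda_j(i(x_j)-i(x))^2$. ∎

## 3. Bounding finite convex state spaces

Fix a marked net with $d\ge2$ places, whose arc weights and initial entries are at most $W\ge1$. Throughout this section, its state space $R$ is finite and is a union of $r$ convex sets. Put $\nu=2^dr$. Two markings in the same convex set and with the same parities have a reachable midpoint. Hence:

> **(M)** In every list of $\nu+1$ reachable markings, some two entries have a reachable midpoint.

For $J\subseteq P$, delete the places outside $J$ and consider the firing graph of the resulting net on all of $\mathbb N^J$. A *$J$-component* is a strongly connected component of this graph. Effects of its walks are computed on all of $P$. The component *has depth $h$* if it contains $x^*|_J$ for some $x^*\in R$ with at least $h$ tokens in every place outside $J$.

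### 3.1. Growth inside a component

We use the Steinitz lemma [11]: vectors of $\mathbb R^d$ with maximum norm at most $b$ and sum zero can be ordered so that all partial sums have norm at most $db$.

**Lemma 3.1.** There is an absolute integer constant $c\ge1$ with the following property. Let $G$ be a $J$-component with at most $s$ vertices, where $s\ge2dW$, and of depth $\nu s^{cd^2}$. Split $P\setminus J$ into disjoint sets $U\neq\emptyset$ and $V$. Then some nonzero $w\in\mathbb R_{\ge0}^U$ satisfies $w\cdot\Delta(\sigma)|_U\le0$ for every closed walk $\sigma$ of $G$ with $\Delta(\sigma)|_V=0$.

*Proof.* Call a walk or a multiset of edges *neutral* if its effect on $V$ is zero. Let $x^*$ witness the depth of $G$, and put $q=x^*|_J$. The constants in the $O(\cdot)$ terms below are absolute and do not depend on $c$.

**Short neutral walks.** Decompose a neutral closed walk $\sigma$ into simple cycles. Their effects on $V$ have norm at most $sW$ and sum to zero. In a Steinitz ordering, the partial sums take at most $(2dsW+1)^d$ values. Splitting at repeated partial sums partitions the cycles into neutral groups of at most that many cycles. We call the edge multiset of a group an *atom* of $\sigma$. It has $s^{O(d)}$ edges, and equal in-degree and out-degree at each vertex.

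At most $s-1$ atoms suffice to cover an undirected spanning tree of the vertices of $\sigma$. Let $\theta$ be their sum. For every atom $g$ of $\sigma$ and every $k\ge1$, the multiset $\theta+kg$ is balanced and connected. By Euler's theorem, it is the edge multiset of a neutral closed walk.

The atoms of all neutral closed walks have finitely many different effects. If some nonzero $w\ge0$ satisfies $w\cdot\Delta(g)|_U\le0$ for all of them, we are done. We assume otherwise and derive a contradiction.

By Farkas' lemma, some nonnegative combination of atoms has effect at least 1 on every place of $U$. Take a basic solution of this linear system and clear denominators by Cramer's rule. This gives atoms $g_1,\dots,g_\ell$, with $\ell\le d$, and positive integers $\alpha_j\le s^{O(d^2)}$ such that $\sum_j\alpha_j\Delta(g_j)\ge1$ on $U$.

Let $\theta_j$ be the multiset $\theta$ of a walk having $g_j$ as an atom. Choose an integer $k\le s^{O(d)}$ larger than the norm of $\sum_j\Delta(\theta_j)$, and let $\sigma_j$ be a closed walk with edge multiset $\theta_j+k\alpha_jg_j$. The walks $\sigma_j$ are neutral, have length $s^{O(d^2)}$, and satisfy $\sum_j\Delta(\sigma_j)\ge1$ on $U$.

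**Tripling at a fixed cost.** Using connecting paths $\kappa_j$ of length less than $s$, form the closed walks at $q$
$$\pi_\lambda=\kappa_0\,\sigma_1^\lambda\,\kappa_1\cdots\sigma_\ell^\lambda\,\kappa_\ell\qquad(\lambda\ge1).$$
Put $L=W|\pi_1|$ and $K=4L^2$. Since $K\le s^{O(d^2)}$, we can fix $c$ so that $4K\le s^{cd^2}$.

The walk $\pi_\lambda$ can be fired from any marking that projects to $q$, has at least $\lambda L$ tokens in each place of $U$, and has at least $L$ in each place of $V$. The requirement on $V$ does not grow with $\lambda$ because the $\sigma_j$ are neutral. The effect of $\pi_\lambda$ is at least $\lambda-L$ on $U$ and at least $-L$ on $V$.

For real $m\ge2K$ and $\lambda=\lfloor m/L\rfloor$, we have $\lambda-L\ge m/(2L)$. Firing $\pi_\lambda$ a total of $4L$ times therefore proves:

> **(T)** Let $y\in R$ satisfy $y|_J=q$, $y\ge m\ge2K$ on $U$, and $y\ge K$ on $V$. Then some $y'\in R$ satisfies $y'|_J=q$, $y'\ge3m$ on $U$, and $y'\ge y-K$ on $V$.

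**Recovering the cost.** For $0\le j\le\nu$, let
$$Y_j=\{y\in R\mid y|_J=q\text{ and }y\ge2Kj\text{ on }V\}.$$
This set is finite and contains $x^*$. Choose $y_j\in Y_j$ maximizing $m_j=\min_{p\in U}y_j(p)$. Then $m_j\ge4K$.

By (M), there are $j<j'$ such that $y=(y_j+y_{j'})/2$ is reachable. It projects to $q$, is at least $m_j/2$ on $U$, and is at least $2Kj+K$ on $V$. By (T), some element of $Y_j$ is at least $3m_j/2$ on $U$. This contradicts the choice of $y_j$. ∎

**Lemma 3.2.** Let $G$ and $s$ be as in Lemma 3.1, let $D=(2d+3)^d$, and let $n\ge s$. If a run starts with all entries at most $n$ and its projection on $J$ stays in $G$, then all places outside $J$ stay at most $n^D$.

*Proof.* Suppose the places of some $V\subsetneq P\setminus J$ stay at most $b$ along the run, where $b\ge n$. Initially we take $V=\emptyset$ and $b=n$. Apply Lemma 3.1 to $U=P\setminus(J\cup V)$, and scale $w$ so that its largest entry is $w(p)=1$.

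Consider a prefix of the run, ending in a marking $x$. Project it on $J\cup V$ and remove cycles until the path is simple. Each removed cycle is a neutral closed walk of $G$, and fewer than $s(b+1)^d$ steps remain. Hence
$$x(p)\le w\cdot x|_U\le dn+dWs(b+1)^d\le b^{2d+3}.$$
Add $p$ to $V$ and replace $b$ by $b^{2d+3}$. After at most $d$ repetitions, $V=P\setminus J$. ∎

### 3.2. Covering runs by components

Define $\mu_0=2dW\nu$ and $\mu_{j+1}=\mu_j^{(c+1)d^3}$. A $J$-component with $|J|=j$ is *good* if it has depth $\mu_{j+1}$ and all entries of its vertices are less than $\mu_j$. Lemma 3.2 applies to such a component with $s=\mu_j^d$.

**Lemma 3.3.** For every $x\in R$ there is a set $J$ such that $x|_J$ lies in a good $J$-component.

*Proof.* Choose $J$ minimal such that the component $G$ of $x|_J$ has depth $\mu_{|J|+1}$. The set $P$ qualifies, so $J$ exists. Put $j=|J|$ and let $x^*$ witness the depth.

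Suppose some vertex of $G$ has an entry at least $\mu_j$. A shortest walk in $G$ from $x^*|_J$ to such a vertex has length at most $\mu_j^d$. Since $\mu_{j+1}\ge(W+1)\mu_j^d$, this walk can be fired from $x^*$. It leads to $y\in R$ with at least $\mu_j$ tokens in every place outside $J'=J\setminus\{p\}$, for some $p\in J$.

Walks project to walks, so $y|_{J'}$ and $x|_{J'}$ lie in the same $J'$-component. That component has depth $\mu_j=\mu_{|J'|+1}$, contradicting minimality. ∎

**Theorem 3.4 (Size of Finite Convex State Spaces).** Consider a marked net with $d\ge2$ places, whose arc weights and initial entries are at most $W\ge1$. If its state space is finite and is a union of $r$ convex sets, then all entries of reachable markings are at most
$$\exp_2\!\big((2rW)^{d^{O(d)}}\big).$$

*Proof.* Put $H=\mu_{d+1}$. A good component is determined by $J$ and one vertex, so there are at most $2^d\mu_d^d\le H$ of them.

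Cut a run from $m_0$ into pieces as follows. Choose a good component $G$ for its first marking, by Lemma 3.3. End the piece at the last marking of the run that projects into $G$. The whole piece projects into $G$, because $G$ is a strongly connected component. Start the next piece after the following transition. No component is chosen twice, so there are at most $H$ pieces.

Suppose a piece starts with entries at most $n$, where $n\ge H$. Its entries on $J$ stay below $H$, and Lemma 3.2 bounds the others by $n^D$. The next piece thus starts with entries at most $n^D+W\le n^{D+1}$. All entries of the run are therefore at most $H^{(D+1)^H}\le\exp_2(H^2)$. Finally, $H\le(2rW)^{d^{O(d)}}$. ∎

For $r=1$ and $W=2$, the bound is $\exp_4(O(d\log d))$.

The theorem also limits partial reductions. If $N$ is bounded and $E$ is a system of linear inequalities over the places of $N$ and $N'$, then (1) lets us take $r=|R(N',m_0')|$. The number of markings of $N$ is then bounded by an elementary function of the size of $(N,m_0)$ and the number of markings of $N'$, however large $E$ may be.

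## 4. Building large convex state spaces

### 4.1. Programs with large constants

A *program* has finitely many states, counters over $\mathbb N$, and edges between states. An edge carries a sequence of instructions $c\mathrel{+}=a$ or $c\mathrel{-}=a$. It is executed atomically, and is disabled if some instruction would make a counter negative. We use two abbreviations:

- "test $c\ge a$" stands for $c\mathrel{-}=a;\ c\mathrel{+}=a$;
- $c\triangleright c'$ stands for $c\mathrel{-}=1;\ c'\mathrel{+}=1$.

Let $S_q$ be the set of counter valuations reachable in state $q$. The program is *convex* if every $S_q$ is convex, and *bounded* if every $S_q$ is finite. Its size $|\mathcal V|$ counts states, counters, edges and instructions.

**Lemma 4.1 (Compilation).** Let $k\ge1$ and $B=\exp_2(k)$. Let $\mathcal V$ be a program with counters initially zero and constants among $1,2,B,B^2$, given symbolically. In time polynomial in $k+|\mathcal V|$, one can construct a marked net such that:

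1. it has $O(k+|\mathcal V|)$ places and transitions, arc weights at most 2, and one initial token;
2. it is bounded if and only if $\mathcal V$ is, and its state space is convex if and only if $\mathcal V$ is convex;
3. each $S_q$ is the section of its state space obtained by fixing the places other than the counters of $\mathcal V$ to suitable values.

*Proof.* First split edges so that each carries at most one instruction. The valuation set of a new state is a translate of the preceding set, restricted to nonnegative vectors. The old sets are unchanged, so boundedness and convexity are unaffected.

**Taking square roots.** Replace each edge $p\to q$ that adds $\varepsilon b^2$ to a counter $c$, where $\varepsilon=\pm1$, by the gadget
$$p\to\alpha\xrightarrow{\,y\,+=\,b\,}\gamma\xrightarrow{\,y'\,-=\,b\,}\omega\to q,\qquad \gamma\xrightarrow{\,y\,\triangleright\,y'\,}\gamma'\xrightarrow{\,c\,+=\,\varepsilon b\,}\gamma .$$
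The states $\alpha,\gamma,\gamma',\omega$ are private to the edge. The two fresh counters $y,y'$ are shared by all these gadgets. To exit, a run must take the loop exactly $b$ times, which leaves $y=y'=0$. The old states therefore keep their valuation sets, extended by zeros.

Write $x$ for the old counters and $e_c$ for the unit vector of $c$. Since $c$ changes monotonically inside the gadget, the reachable valuations in the new states are exactly the nonnegative solutions of:

| State | Condition |
|---|---|
| $\alpha$ | $y=y'=0$ and $x\in S_p$ |
| $\gamma$ | $y+y'=b$ and $x-\varepsilon by'e_c\in S_p$ |
| $\gamma'$ | $y+y'=b$, $y'\ge1$ and $x-\varepsilon b(y'-1)e_c\in S_p$ |
| $\omega$ | $y=y'=0$ and $x-\varepsilon b^2e_c\in S_p$ |

These sets are convex if $S_p$ is convex, and finite if $S_p$ is finite.

Apply the replacement once with $b=B$, and call the resulting program *level $k$*. Its *heavy* edges are those with constant $B$. Then apply it with $b=\exp_2(j)$ for $j=k-1,\dots,0$, with fresh counters each time. The final program has constants at most 2, but exponentially many states.

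**Sharing the control.** For $j<k$, let *level $j$* be a single copy of the gadget with $b=\exp_2(j)$. Its heavy edges are the three that mention $b$. A state of the final program is a stack: one heavy edge at each of the levels $k,\dots,j+1$, followed by a state of level $j$.

The net has a place for each counter, and a control place for each state and each heavy edge of each level. A stack is represented by one token on each of its entries. The transitions are as follows.

- An edge that is not heavy becomes one transition. So do $\alpha\to\gamma$ and $\gamma\to\omega$ at level 0.
- A heavy edge $e\colon p\to q$ at level $j\ge1$ gives two transitions. One consumes $p$ and produces $e$ and $\alpha_{j-1}$. The other consumes $e$ and $\omega_{j-1}$ and produces $q$.
- The edge $\gamma'\to\gamma$ of level 0 inherits its counter and sign from the lowest edge of the stack that is not the edge $\gamma'\to\gamma$ of a level below $k$. There is one transition for each possible such edge $e$. It checks by self-loops that $e$ and the edges $\gamma'\to\gamma$ of the intervening levels are marked.

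The reachable markings correspond exactly to the reachable configurations of the final program. Their control parts are 0/1 vectors, and different states have different vectors. A mixture of 0/1 vectors exists only when they are all equal. Hence the state space is convex exactly when the final program is. ∎

Below we allow nonzero initial values. They can be set by one edge from a new initial state.

### 4.2. Repeated squaring

Certain edges will be called *ticks*. The *squarer* has counters $u,v,z$ and states $\mathsf q,\mathsf p,\mathsf s$. It starts in $\mathsf q$ with $(u,v,z)=(2,0,0)$. Every state has a loop $z\mathrel{-}=1$, and the other edges are:

- loops $u\triangleright v$ and $v\triangleright u$ in $\mathsf q$;
- an edge $\mathsf q\to\mathsf p$ with $u\mathrel{-}=1;\ z\mathrel{+}=1$;
- a loop $u\triangleright v;\ z\mathrel{+}=2$ in $\mathsf p$;
- loops in $\mathsf s$ moving a token between any two counters;
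- edges $\mathsf p\to\mathsf q$, $\mathsf q\to\mathsf s$ and $\mathsf s\to\mathsf q$ without instructions, the last being the only tick.

Let $F(j)$ be the set of configurations reachable with exactly $j$ ticks.

**Lemma 4.2.** With $i=u+v$ and $n=\exp_2(j)$, the set $F(j)$ is defined by
$$\mathsf q:\ i^2+z\le n^2;\qquad \mathsf p:\ i\le n-1\ \text{ and }\ i^2+2u+z\le n^2;\qquad \mathsf s:\ i+z\le n^2 .$$
In particular, $F(j)$ is finite, is convex in each state, and is contained in $F(j+1)$.

*Proof.* Edges other than the tick preserve these conditions. For $\mathsf q\to\mathsf p$, this follows from $(i-1)^2+2(u-1)+(z+1)\le i^2+z$. A tick leads from $i+z\le n^2$ to $i^2+z\le n^4$, which is the condition for $j+1$.

Conversely, assume by induction that $(n,0,0)$ is reachable in $\mathsf q$ with $j$ ticks. From $(i,0,n^2-i^2)$ in $\mathsf q$, with $i\ge1$, enter $\mathsf p$ and take the transfer loop $i-1$ times. This visits every valuation with $u+v=i-1$ for which the quadratic inequality of $\mathsf p$ is tight. Return to $\mathsf q$, whose loops give every tight valuation with $u+v=i-1$.

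By descending induction on $i$, all tight valuations of $\mathsf q$ and $\mathsf p$ are reached. Decrementing $z$ gives the others. From $(0,0,n^2)$ we reach all the stated valuations of $\mathsf s$. A tick from $(n^2,0,0)$ continues the induction. ∎

### 4.3. A convex clock

Fix $B=\exp_2(k)$, which is even. We first use zero tests, and remove them afterwards.

#### Registers

A *register* has its own counters $u,v,z$ and a mode, *idle* or *busy*, stored in the control state. Its *value* is $i=u+v$. Its *energy* is $i^2+z$ when idle and $i^2+2v+z$ when busy. Its *internal moves* are:

- when idle, $u\triangleright v$ or its reverse;
- when busy, $u\triangleright v;\ z\mathrel{-}=2$ or its reverse;
- when $v=0$, a change of mode.

Internal moves are reversible and preserve value and energy. They can always empty $v$ and make the register idle. So they connect any two configurations with the same value and energy.

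An *increment* requires busy mode and $u=0$. It executes $z\triangleright v$ and makes the register idle. A *decrement* is the reverse move. Both preserve energy. After suitable internal moves, an increment is possible whenever the energy is at least $(i+1)^2$, and a decrement whenever $i\ge1$.

#### The clock

The clock has two registers, indexed by $a\in\{0,1\}$, and four phases $\mathsf t_0,\mathsf t_1,\mathsf f_0,\mathsf f_1$. Its state consists of the phase and the two modes. It starts in $\mathsf t_0$, with both registers idle and with valuations $(0,0,B^2)$ and $(B,0,0)$. Its edges are:

- **(K1)** in any phase, an internal move of either register;
- **(K2)** in $\mathsf t_a$, an increment of one register together with a decrement of the other;
- **(K3)** a tick $\mathsf t_a\to\mathsf t_{1-a}$ that tests $z_a\ge B^2$ and decrements register $1-a$;
- **(K4)** an edge $\mathsf t_0\to\mathsf f_a$ that tests $z_0\ge B^2$ and $z_1\ge B^2$, then executes $z_a\mathrel{-}=1$;
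- **(K5)** in $\mathsf f_a$, an increment or decrement of either register, or $z_0\mathrel{-}=1$, or $z_1\mathrel{-}=1$;
- **(K6)** an edge $\mathsf f_a\to\mathsf t_{1-a}$ and a tick $\mathsf f_a\to\mathsf t_a$, both without instructions.

Both energies start at $B^2$ and never increase. A register is *full* if its energy is $B^2$.

The counters $u_a,v_a$ never exceed $B$. For each such counter $c$, we maintain a complement $\bar c=B-c$ and implement $c=0$ by testing $\bar c\ge B$. Complements are affine functions of the other counters, so they do not affect mixtures and we leave them implicit.

The *rank* $\rho(\xi)$ of a reachable configuration $\xi$ is the largest number of ticks on a run reaching it.

**Lemma 4.3.** The reachable configurations of the clock are those with both energies at most $B^2$ that fall under one of the following cases. Their ranks are as shown.

| Case | Phase | Condition | Rank |
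|---|---|---|---|
| (a) | $\mathsf t_a$ | both full; $B-i_0-i_1$ is nonnegative and congruent to $a$ modulo 2 | $B-i_0-i_1$ |
| (b) | $\mathsf f_a$ | register $a$ not full | $B$ |
| (c) | $\mathsf t_a$ | register $a$ full, the other not full | $B$ |
| (d) | $\mathsf t_a$ | register $a$ not full | $B+1$ |

*Proof.* We first show, by induction on a run, that its last configuration is in the table and its number of ticks is at most the stated rank.

Edges (K1), (K2) and (K5) preserve the case and the stated rank. Edge (K3) needs register $a$ to be full. It leads from (a) to (a) while lowering $i_0+i_1$ by one, or from (c) to (d). Edge (K4) leads from (a) to (b). The first edge of (K6) leads from (b) to (c) or (d), and its tick leads from (b) to (d). In all cases the stated rank does not decrease, and it increases at each tick.

Conversely, when both registers are full and $i_0+i_1\le B$, edges (K1) and (K2) connect all configurations of $\mathsf t_a$ with the same sum $i_0+i_1$. In particular, they can make $i_a=0$, and hence $z_a=B^2$. If the sum is positive, (K3) can then be taken. This gives all of case (a) with the stated numbers of ticks.

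After $B$ ticks, the clock is in $\mathsf t_0$ with both values zero, so (K4) is enabled. In $\mathsf f_a$, lower the two energies as desired, increment the registers to the desired values, and use internal moves. This gives all of (b) with $B$ ticks. Finally, (K6) gives all of (c) with $B$ ticks and all of (d) with $B+1$. ∎

**Lemma 4.4 (Mixtures Do Not Lower the Rank).** Let $\xi$ be a mixture of reachable clock configurations $\xi_j$ with a common state. Then $\xi$ is reachable, and $\rho(\xi)\ge\rho(\xi_j)$ for every $j$.

*Proof.* By Lemma 2.2, both energies of $\xi$ are at most $B^2$. Moreover, a register that is full in $\xi$ is full and has the same value in every $\xi_j$.

In phase $\mathsf f_a$, it follows that $\xi$ is in case (b), like all the $\xi_j$. In phase $\mathsf t_a$, there are three possibilities.

- Register $a$ of $\xi$ is not full. Then $\xi$ is in case (d), which has the largest rank.
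- Only register $a$ of $\xi$ is full. Then $\xi$ is in case (c), and no $\xi_j$ is in case (d).
- Both registers of $\xi$ are full. Then all the $\xi_j$ are in case (a), with the same two values as $\xi$. So $\xi$ is in case (a), with the same rank. ∎

### 4.4. Global construction

The *product* of two programs has pairs of states and disjoint counters. Ticks are taken jointly, and other edges are interleaved. A pair of configurations is reachable exactly when its members are reachable with the same number of ticks. Let $\mathcal P_k$ be the product of the clock and the squarer.

**Theorem 4.5 (Large Convex State Spaces).** For every $k\ge1$, there is a net with $O(k)$ places and transitions, arc weights at most 2, and one initial token, such that:

1. its state space is finite and convex;
2. some reachable marking has $\exp_4(k)$ tokens in one place;
3. every Boolean combination of linear inequalities over the places that defines its state space contains more than $\exp_4(k)/4$ inequalities.

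*Proof.* The sets $F(j)$ increase with $j$. Hence the reachable configurations of $\mathcal P_k$ are the pairs $(\xi,x)$ with $\xi$ reachable and $x\in F(\rho(\xi))$. There are finitely many.

Let $(\xi,x)$ be a mixture of reachable pairs $(\xi_j,x_j)$ with a common state. By Lemma 4.4, $\xi$ is reachable and every $x_j$ belongs to $F(\rho(\xi))$. By Lemma 4.2, so does $x$. Thus $\mathcal P_k$ is convex. Its size does not depend on $k$, so Lemma 4.1 gives a net of the required size satisfying item 1.

Put $n=\exp_2(B)=\exp_4(k)$. Fix a clock configuration of rank $B$, the squarer state $\mathsf q$, and $v=0$. The corresponding section of the state space is
$$\{(u,z)\in\mathbb N^2\mid u^2+z\le n^2\},$$
which proves item 2.

For each $u\in\{0,\dots,n\}$, some inequality of a defining formula must distinguish $(u,n^2-u^2)$ from $(u,n^2-u^2+1)$. Its boundary in this section is a line $z=\alpha u+\beta$ with
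$$0\le u^2+\alpha u+\beta-n^2\le1 .$$
For fixed $\alpha,\beta$, the real solutions lie in two intervals of length at most 1, so at most four are integers. At least $(n+1)/4$ inequalities are therefore needed. ∎

## 5. Deciding convexity

### 5.1. Simulating a counter machine

Let $\mathcal M$ be a deterministic counter machine with counters $1,\dots,h$, initially zero. Each edge increments a counter, decrements a counter, tests a counter for zero, or does nothing. At most one edge is enabled in each configuration. The machine starts in location *init* and halts if it reaches location *halt*. We add an isolated location $*$ with a loop that does nothing.

The program $\mathrm{Sim}(\mathcal M)$ has counters $z,w$ and $u_c,v_c$ for $0\le c\le h$. Put $x_c=u_c+v_c$ and $i=\sum_{c=0}^hx_c$. The values $x_1,\dots,x_h$ represent the machine counters, and $x_0$ is a reservoir.

The states are $\mathsf{in}$, $\mathsf{out}$, a state $\mathsf q_\ell$ for each location $\ell$, and a state $\mathsf p_e$ for each edge $e$. Let $A_e$ be $\{0,\dots,h\}$ with the counter tested by $e$, if any, removed. The edges are:

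1. $\mathsf{in}\to\mathsf q_*$ without instructions, and $\mathsf{in}\to\mathsf q_{init}$ with $z\mathrel{+}=1$.
2. Loops $u_c\triangleright v_c$ and $v_c\triangleright u_c$ in every $\mathsf q_\ell$, and a loop $z\mathrel{-}=1$ in every $\mathsf q_\ell$ and $\mathsf p_e$.
3. Loops $u_0\triangleright u_c$ in $\mathsf q_*$, and edges $\mathsf q_*\to\mathsf q_\ell$ without instructions for all $\ell$.
4. For each edge $e$ from $\ell$ to $\ell'$:
   - $\mathsf q_\ell\to\mathsf p_e$ with $u_0\mathrel{-}=1;\ z\mathrel{+}=1$;
   - loops $u_c\triangleright v_c;\ z\mathrel{+}=2$ in $\mathsf p_e$, for $c\in A_e$;
   - $\mathsf p_e\to\mathsf q_{\ell'}$, with $v_0\triangleright v_c$ if $e$ increments $c$, with $v_c\triangleright v_0$ if it decrements $c$, and without instructions otherwise.
5. Two edges $\mathsf q_{halt}\to\mathsf{out}$, adding 0 and 2 to $w$, and an edge $\mathsf q_*\to\mathsf{out}$, adding 1 to $w$.

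The *input counters* are $u_0,v_0,z$. To run the program *with budget $n$* is to start it in $\mathsf{in}$ from all valuations whose input counters sum to at most $n$ and whose other counters are zero.

**Lemma 5.1.** With any budget $n\ge2$, the program $\mathrm{Sim}(\mathcal M)$ is bounded. It is convex if $\mathcal M$ does not halt. It is not convex if $\mathcal M$ halts within $n/2$ steps.

*Proof.* We first study the states $\mathsf q_\ell$ and $\mathsf p_e$, where $w=0$. Define the *energy* by
$$\eta=i^2+z\ \text{ in }\mathsf q_\ell,\qquad \eta=i^2+2i-2\sum_{c\in A_e}v_c+z\ \text{ in }\mathsf p_e .$$
Entering $\mathsf p_e$ lowers $i$ by one and lowers $\eta$ by $2\sum_{c\in A_e}v_c$. Leaving $\mathsf p_e$ lowers $\eta$ by $2(i-\sum_{c\in A_e}v_c)\ge0$. No other edge between these states changes $i$, and apart from $z\mathrel{-}=1$, no other edge changes $\eta$. In particular, $i\le n-1$ in every $\mathsf p_e$. We consider only configurations respecting this restriction.

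Call a configuration *slack* if $\eta\le n^2$, and *exact* if $\eta=n^2+1$. After leaving $\mathsf{in}$ the configuration is slack, unless it is in $\mathsf q_{init}$ with $i=n$, in which case it is exact. So every reachable configuration is slack or exact, and those associated with $*$ are slack. This proves boundedness.

We use the following observation twice.

> **(E)** Let $e$ leave $\ell$. A configuration of $\mathsf p_e$ with $\eta\ge(i+1)^2$ is reachable from a configuration of $\mathsf q_\ell$ with the same energy and the same values $x_c$, except that $x_0$ is larger by one.

Indeed, start with $v_c=0$ for $c\in A_e$, with the tested counter split as in the target, and with $z=\eta-(i+1)^2$. Then enter $\mathsf p_e$ and take each transfer loop as often as required.

**Every slack configuration is reachable.** In $\mathsf q_*$, the argument of Lemma 4.2 reaches $u_0=i$ and $z=n^2-i^2$ for each $i\le n$. The loops distribute these $i$ tokens arbitrarily and lower $z$. Item 3 copies the resulting valuations to every $\mathsf q_\ell$. For $\mathsf p_e$, apply (E) with $\eta=n^2$ and then lower $z$.

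**For a fixed state and a fixed $i$, the reachable exact configurations form a convex set.** A run to an exact configuration starts with $i=n$ and never loses energy. When it leaves $\mathsf p_e$, we have $\sum_{c\in A_e}v_c=i$, so the tested counter is zero. Its completed passages through the states $\mathsf p_e$ therefore follow the unique computation of $\mathcal M$.

There are $n-i$ completed passages if the run ends in some $\mathsf q_\ell$, and $n-i-1$ if it ends in some $\mathsf p_e$. Thus the state and $i$ determine all the $x_c$. If one exact configuration with these values is reachable, then all are: use the loops in $\mathsf q_\ell$, followed by (E) in the case of $\mathsf p_e$. For fixed $i$, these configurations are the nonnegative solutions of linear equations.

**Convexity.** By Lemma 2.2, a mixture of reachable configurations is either slack or a mixture of exact configurations with the same $i$. In both cases it is reachable. So all valuation sets are convex, except possibly that of $\mathsf{out}$.

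Let $S$ be the set of slack valuations of a $\mathsf q$-state, and let $S'\supseteq S$ be the valuation set of $\mathsf q_{halt}$, omitting $w$ in both. The valuation set of $\mathsf{out}$ is
$$(S'\times\{0,2\})\cup(S\times\{1\}).$$
It is convex if $S'=S$. Otherwise it misses a midpoint.

If $\mathcal M$ does not halt, no exact configuration of $\mathsf q_{halt}$ is reachable, so $S'=S$. Suppose $\mathcal M$ halts within $n/2$ steps. Simulate it by emptying all $v_c$ before entering each $\mathsf p_e$, and completing all transfers before leaving. No energy is lost. Each step takes at most two tokens from the reservoir, so the simulation finishes, and $S'\ne S$. ∎

### 5.2. Bounded nets

We use the classical simulation of Turing machines by counter machines [12]. From a deterministic Turing machine and an input, one can compute in polynomial time a deterministic counter machine that starts with zero counters and halts exactly when the input is accepted. For a fixed Turing machine, an accepting computation in space $S$, where $S$ is at least the input length, is simulated in $2^{O(S)}$ steps.

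**Theorem 5.2 (Recognizing Finite Convex State Spaces).** Deciding whether the state space of a marked net is finite and convex is 3EXPSPACE-complete under polynomial-time reductions. Hardness holds for bounded nets with arc weights at most 2 and one initial token.

*Proof.* We prove the two bounds separately.

**Membership.** Let $\beta$ be the bound of Theorem 3.4 for $r=1$, adding empty places if $d<2$. It has triply exponentially many bits. Search for a run from $m_0$ to a marking with an entry above $\beta$, stopping at the first such marking. By Savitch's theorem, this takes triply exponential space. If such a run exists, reject, as Theorem 3.4 permits.

Otherwise $R\subseteq[0,\beta]^d$, and membership in $R$ can be decided in the same space. By Carathéodory's theorem, it remains to enumerate the integer points $x$ of this box and the $(d+1)$-tuples of points of $R$. Whenever linear programming shows that $x$ is in the convex hull of the tuple, check that $x\in R$.

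**Hardness.** Fix a language in 3EXPSPACE. From an input, we compute a counter machine $\mathcal M$ and a polynomially bounded $k$ such that $\mathcal M$ halts within $\exp_4(k)$ steps if the input is in the language, and never halts otherwise.

Combine $\mathcal P_k$ with $\mathrm{Sim}(\mathcal M)$, using the squarer's counters as the input counters. Add one edge to $\mathsf{in}$, from the state in which the phase is $\mathsf t_0$, both registers are idle, and the squarer is in $\mathsf s$. This edge tests $z_0\ge B^2$ and $z_1\ge B^2$ in the clock.

Exactly one reachable clock configuration passes these tests, and its rank is $B$. Its counters stay constant afterwards. By Lemma 4.2, the simulator runs with budget $\exp_4(k)^2\ge2\exp_4(k)$.

The valuation sets of $\mathcal P_k$ are only extended by zeros, so they remain convex. By Lemma 5.1, the combined program is bounded, and is convex exactly when the input is not in the language. Lemma 4.1 turns it into a net. Since 3EXPSPACE is closed under complement, hardness follows. ∎

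### 5.3. Unbounded nets

In an unbounded net, configurations strictly inside a parabola can be allowed arbitrary values on other counters. This lets us use a computed number as the length of a new clock. We use the class Tower and elementary reductions as in [13].

**Theorem 5.3 (Convexity Without Boundedness).** Deciding whether the state space of an arbitrary marked net is convex is Tower-hard. In particular, it has no elementary algorithm.

*Proof.* A *module* is a program with an entry state and three input counters, which can be run with a budget as above. From a module $X$ we build a module $X^+$.

Its *timer* is a fresh copy of the simulator, without $\mathsf{out}$, for a machine with one location $\ell$ and one loop $e$ that does nothing. The timer supplies the entry state and input counters of $X^+$, and its edge $\mathsf q_\ell\to\mathsf p_e$ is its only tick. Take its product with a squarer that acts on the input counters of $X$ and is initialized when the timer leaves $\mathsf{in}$. Then add $X$ itself, together with:

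- an edge from $(\mathsf q_\ell,\mathsf s)$ to the entry state of $X$;
- a state $\mathsf{free}$, entered from $(\mathsf q_*,\mathsf q)$, with loops that increment or decrement any counter of $X$;
- edges from $\mathsf{free}$ to $(\mathsf q_*,\mathsf q)$ and to every state of $X$.

Run $X^+$ with budget $n\ge2$. In $\mathsf{free}$ and in the states of $X$, the timer is frozen, and we measure its energy as in a $\mathsf q$-state. Outside the entry state of $X^+$, there are two kinds of reachable configurations.

- **The timer is slack.** Every slack timer configuration occurs with every valuation of the counters of $X$. For $\mathsf{free}$ and the states of $X$, this is immediate. For the product states, return from $\mathsf{free}$. From arbitrary valuations in $\mathsf q$, the squarer reaches all its configurations, both without a tick and with one tick. By the proof of Lemma 5.1, the timer needs at most one tick to reach any slack configuration.
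- **The timer is exact.** Then the run has never visited $\mathsf{free}$, and it has made $t=n-i$ ticks. In the product states, the squarer ranges over $F(t)$. In the states of $X$, we obtain the configurations reachable with budget $\exp_2(t+1)$. Every $t\in\{0,\dots,n\}$ occurs.

By Lemma 2.2, a mixture either has a slack timer, or involves only exact timers with the same $t$. These timers form a convex set, and so does $F(t)$ in each state. Consequently, $X^+$ is convex with budget $n$ if and only if $X$ is convex with every budget $\exp_2(t+1)$, for $0\le t\le n$.

Apply the construction $m$ times to $\mathrm{Sim}(\mathcal M)$, and supply budget 2 by finitely many initializing edges. The program has size polynomial in $m+|\mathcal M|$, and the budgets passed to $\mathrm{Sim}(\mathcal M)$ include one that is at least $2\exp_m(1)$. By Lemma 5.1, the program is convex if $\mathcal M$ never halts, and is not convex if $\mathcal M$ halts within $\exp_m(1)$ steps.

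Distinguishing these two cases, with $m$ in unary, is Tower-hard by the simulation recalled in Section 5.2. Lemma 4.1 with $k=1$ completes the reduction. ∎

The state spaces in this proof are finite unions of sets in which some places are fixed and the others are arbitrary. They are therefore Presburger-definable, so the same lower bound holds for the existence of a full reduction with a convex Presburger predicate.

## 6. Conclusion

Among bounded nets, requiring a convex predicate lowers the worst-case size of a fully reducible state space from Ackermannian to quadruply exponential, and no further. Any characterization of these nets, as sought in [1], must express a 3EXPSPACE-complete property. Any method that always outputs their reduction as a system of linear inequalities over the places must sometimes output quadruply exponentially many. The bounds on size still leave a gap between $d$ and $d\log d$ in the top exponent.

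We have not settled the case of unbounded nets when $E$ must be a finite conjunction of linear inequalities. Theorem 5.2 gives 3EXPSPACE-hardness for that problem, but we prove no upper bound. The proof of Theorem 5.3 does not apply to it either. Its convex state spaces contain a ray from some markings but not the parallel ray from others, so they are not the integer points of a polyhedron.
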